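# LEARNING THE WASTE-FREE REFERENCE: THE EPISODE COMPLEXITY OF ALIGNMENT UNDER RANDOM PAUSES AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment-based credit assignment compares each episode with a reference that completes the task without wasted steps. When every available episode pauses and every feature is noisy, this reference must itself be learned. We determine the cost in a chain of $N$ subgoals with uniformly random features in $\{\pm1\}^d$, a known constant probability of advancing, and independent Gaussian noise of standard deviation $\sigma$. For $C\ln^2(N\sigma)\le d\le\sigma$, the number of episodes needed is

$$\sigma^{\,2Q\,\pm\,O(\log(Q+2))},\qquad Q=\max\Big\{0,\ \log_2\frac{\ln\min(N,\sigma)}{\ln d}\Big\}.$$

In this range the cost stops growing with task length once $N\ge\sigma$. For such tasks with $d$ polylogarithmic in $\sigma$, it is $\sigma^{(2+o(1))\log_2\ln\sigma}$, so **no algorithm succeeds with polynomially many episodes**. The upper bound is an explicit algorithm that recovers the reference exactly. The lower bound shows that, for large $Q$, fewer episodes reveal only a vanishing fraction of one bit per subgoal. It follows that a learner cannot assign equally noisy step rewards to the right subgoals, even if it is given a perfect reference.

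## 1 INTRODUCTION

Two attempts at the same task reach the same point at different times. Methods that pool experience across attempts therefore align them first, usually by dynamic time warping (Sakoe & Chiba, 1978). Dynamic Episode Alignment (DEAL; Anonymous, 2026) applies this idea to reinforcement learning (RL). It matches episodes to the policy's shortest success and uses the matching to decide which steps receive credit.

DEAL's exact labeling guarantee makes two assumptions. The reference must contain no wasted steps, and each observed feature must be closest to its own subgoal. The paper guarantees the first only after exponentially many episodes (its Lemma 4). It leaves open what temporal order contributes when the second fails (its Remark 1).

A natural remedy for both problems is to combine many imperfect successes into one clean reference. If the episodes were already aligned, about $\sigma^2$ of them would average out noise of size $\sigma$. If each had one unknown cyclic shift, about $\sigma^6$ would suffice for a generic signal of fixed length (Perry et al., 2019). Pauses introduce a new unknown shift at every step. *How many noisy, pausing episodes does it take to learn what happens at each subgoal?*

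We answer this question in DEAL's pause-only chain, with random features and a common advance probability. Pauses blur position by about $\sqrt r$ over $r$ steps. One linear filter of the observations can undo one such square root, at the price of a factor $\sigma^2$ in variance. The exponent of the episode complexity counts how many square roots are needed.

Our contributions: **(i) A lower bound for every algorithm** (Theorem 1). It is superpolynomial in $\sigma$ whenever $N\ge\sigma$ and $d=\sigma^{o(1)}$, including scalar features. **(ii) An algorithm with the same leading exponent** for $C\ln^2(N\sigma)\le d\le\sigma$ (Theorem 2). **(iii) Consequences for credit assignment** in the same model. The lower bound survives a perfect reference, and both bounds extend to privileged stage labels (Corollaries 1 and 2).

## 2 RELATED WORK

**Alignment and averaging.** Align-RUDDER (Patil et al., 2022), ORCA (Huey et al., 2025) and DEAL derive credit from alignment with successful behavior. Listgarten et al. (2004) and Coates et al. (2008) model recordings as noisy, randomly warped copies of a hidden trajectory and fit it iteratively. Barycenter averaging (Petitjean et al., 2011) has a similar aim. Our model is a simple instance of this family. We know of no earlier superpolynomial lower bound or matching rate for it.

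**Multi-reference alignment.** When a random group element acts on a fixed signal, the sample complexity at high noise is $\sigma^{2q}$, where $q$ is the first moment order that identifies the signal (Abbe et al., 2018; Perry et al., 2019). We borrow the comparison of Gaussian mixtures through their moments from Bandeira et al. (2020). Counting what moments can determine is also central to Bandeira et al. (2023). In our problem the required order diverges, and the main work is to find it.

**Trace reconstruction.** The analogous problem for deletions is to recover a string from random subsequences. Our algorithm follows the outline of Peres & Zhai (2017) and Holden et al. (2018): align roughly to the known prefix, then estimate the next symbol. Refinement across scales appears in Chen et al. (2022) and, for worst-case strings, in Burudgunte et al. (2026). Cheng et al. (2023) use polynomial approximation and counting to limit algorithms based on short substrings. Our lower bound instead concerns random references and all algorithms.

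## 3 METHOD

### 3.1 SETUP AND OVERVIEW

Fix $p\in(0,1)$, and let $N\ge2$, $d\ge1$ and $\sigma\ge16$. The *reference* $f=(f_1,\dots,f_N)$ has independent uniform entries $f_k\in\{\pm1\}^d$. An episode starts at subgoal $\kappa_1=1$. After each step it independently advances with probability $p$ and otherwise pauses. It ends on leaving subgoal $N$, after $T$ steps. The learner observes

$$z_t=f_{\kappa_t}+\sigma\xi_t,\qquad t=1,\dots,T,$$

where the $\xi_t\sim\mathcal N(0,I_d)$ are independent. It knows $N,d,\sigma,p$ and receives $n$ episodes, independent given $f$. It does not see the levels $\kappa_t$. Define the *depth*

$$Q=\max\Big\{0,\ \log_2\frac{\ln\min(N,\sigma)}{\ln D}\Big\},\qquad D=\max(d,\ln\sigma).\tag{1}$$

Up to rounding, $Q$ is the number of square roots that take $\min(N,\sigma)$ down to $D$.

**Proposition 1 (Informal).** *If $C\ln^2(N\sigma)\le d\le\sigma$ and $Q$ is large, then $\sigma^{(2+o(1))Q}$ episodes determine the reference exactly, while $\sigma^{(2-o(1))Q}$ episodes reveal almost nothing about it.*

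### 3.2 CHECKPOINTS FROM NOISY STEPS

Suppose $f_1,\dots,f_k$ are known. A correlation test locates each episode within this prefix to an accuracy polynomial in $\sigma$. To refine the location we build *checkpoints*. A checkpoint is a linear combination of observations that acts, inside an expectation, like the indicator of being at one chosen subgoal at one chosen time.

If the location is uncertain by $w$, a checkpoint needs only $wd^4$ subgoals of known prefix. It can therefore sit at that distance before $k$. The pauses that follow create an uncertainty of only $\sqrt w\,d^{O(1)}$. After $Q+O(1)$ checkpoints, $d^{O(1)}$ candidate subgoals remain, and a constant-degree polynomial of one observation picks out subgoal $k$. The next observation then estimates $f_{k+1}$.

### 3.3 WHY FEWER FACTORS CANNOT WORK

At high noise, $\sigma^{2q}$ episodes of a short task reveal little beyond moments of order $q$. A moment depends on the time gaps between its factors. Gaps of size about $g$ offer only about $\sqrt g$ distinguishable choices. A gap of size $R$ blurs position and so divides the number of distinguishable locations by $\sqrt R$.

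A family of moments is therefore uninformative once some gap greatly exceeds the product of all smaller gaps. To avoid this, the logarithm of that product can at most double with each new gap. Spanning the task then takes about $Q$ gaps.

## 4 RESULTS

Constants $c,C>0$ depend only on $p$. Appendix B contains all proofs.

### 4.1 THE NUMBER OF EPISODES

**Theorem 1 (Lower bound).** *Suppose $Q\ge C$ and $n\le\sigma^{2Q-4\log_2Q-C}$. Then the mutual information between $f$ and the $n$ episodes is at most $N/\ln\sigma$ bits. In particular, every estimator gets at most a fraction $\frac12+(d\ln\sigma)^{-1/2}$ of the $Nd$ signs right in expectation.*

**Theorem 2 (Upper bound).** *Suppose $C\ln^2(N\sigma)\le d\le\sigma$. An algorithm recovers $f$ exactly from $n\le\sigma^{2Q+C}$ episodes, with probability at least $1-e^{-c\sqrt d}$ over $f$ and the episodes. Its expected number of arithmetic operations is polynomial in $N$ and $n$.*

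In the range of Theorem 2, polynomially many episodes thus suffice if and only if $d\ge\min(N,\sigma)^{\Omega(1)}$.

Table 1: Episodes needed to learn the reference. The last two rows assume $N\ge\sigma$ and the range of Theorem 2.

| Unknown timing | Episodes |
|---|---|
| None (direct averaging) | $O(\sigma^2\ln(Nd))$ |
| One uniform cyclic shift, generic signal of fixed length (Perry et al., 2019) | $\Theta(\sigma^6)$ |
| Random pauses, $d=\sigma^{\Omega(1)}$ | $\sigma^{O(1)}$ |
| Random pauses, $d=(\ln\sigma)^{O(1)}$ | $\sigma^{(2+o(1))\log_2\ln\sigma}$ |

### 4.2 CONSEQUENCES FOR CREDIT ASSIGNMENT

Give each subgoal an independent uniform best action $a_k^\star\in\{\pm1\}$. After seeing $z_t$, an agent chooses $a_t\in\{\pm1\}$ and receives the reward $a_ta^\star_{\kappa_t}+\sigma\xi'_t$, with fresh standard normal noise $\xi'_t$. Actions do not affect the pauses. If the levels were visible, $O(\sigma^2\ln N)$ episodes would identify every best action.

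**Corollary 1 (A perfect reference does not remove the cost).** *Under the conditions of Theorem 1, with a larger $C$, any adaptive agent identifies at most a fraction $\frac12+(\ln\sigma)^{-1/2}$ of the best actions in expectation, even if it is given $f$. If $C\ln^2(N\sigma)\le d\le\sigma-1$, then $\sigma^{2Q+C}$ episodes identify all of them with probability at least $1-e^{-c\sqrt d}$, without access to $f$.*

Some methods obtain stage boundaries from a simulator (Zhou et al., 2026). The next result measures the value of such labels.

**Corollary 2 (Stage labels).** *Let $M\ge2$ divide $N$, and suppose each episode also reveals when it completes each block of $M$ subgoals. Then Theorems 1 and 2 hold with $\min(M,\sigma)$ in place of $\min(N,\sigma)$ in Eq. 1.*

Labels every $\sigma^{0.01}$ subgoals therefore lower the depth by at most a constant. Polynomial cost requires labels every $D^{O(1)}$ subgoals, unless the cost was already polynomial without labels.

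## 5 CONCLUSION

In a chain with random features and Gaussian noise, unknown pauses can make learning superpolynomially harder than averaging aligned episodes. In the range where our bounds match, the cost is $\sigma^2$, to leading order, for each square root separating $\min(N,\sigma)$ from the feature dimension. Wider features and denser stage labels reduce the number of square roots. A perfect reference alone does not.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix B specifies the algorithm and states the standard tools used in the proofs.

## AI USE STATEMENT

This paper was written by a language model. The proofs have not been machine-checked.

## A LIMITATIONS

The results assume random sign features, independent Gaussian noise, and a known advance probability shared by all subgoals. They do not cover detours or actions that reveal progress. The exponents of the two bounds differ by $4\log_2Q+O(1)$. For $d<C\ln^2(N\sigma)$ we prove only the lower bound.

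The constants are large and $Q$ grows slowly. The theorems describe asymptotic behavior at high noise and make no prediction about DEAL's benchmark performance.

## B WHY EACH SQUARE ROOT COSTS ONE MOMENT

### B.1 SETTING

Unnumbered constants may change from line to line. Besides Hoeffding's inequality and the binomial local limit theorem, we use five standard facts.

- **(F1) Taylor approximation.** Suppose a function is holomorphic and bounded by $K$ on a disc of radius $2\rho$. On the concentric disc of radius $\rho$, it is within $2K2^{-\Lambda}$ of a polynomial of degree less than $\Lambda$.
- **(F2) Interpolation.** Every finite $J\subset\mathbb R$ has a set $J_0\subseteq J$ of at most $\Lambda$ nodes and coefficients $\lambda_{x,x'}\in[-1,1]$ such that $\varphi(x)=\sum_{x'\in J_0}\lambda_{x,x'}\varphi(x')$ on $J$ for all polynomials of degree less than $\Lambda$. If $|J|>\Lambda$, choose nodes that maximize the absolute Vandermonde determinant. A function within $\eta$ of such a polynomial satisfies the identity up to $(\Lambda+1)\eta$.
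- **(F3) Markov's polynomial inequality.** On an interval of length $2\rho$, a polynomial of degree at most $d$ satisfies $\max|\varphi'|\le d^2\max|\varphi|/\rho$.
- **(F4) Matrix tails** (Tropp, 2012). For independent uniform signs $h_j$ and $b\times b$ matrices $A_j$, we have $\Pr(\|\sum h_jA_j\|\ge x)\le2be^{-x^2/(2v)}$, where $v=\max(\|\sum A_jA_j^\top\|,\|\sum A_j^\top A_j\|)$. For independent $b\times b$ matrices $0\preceq X_j\preceq LI$ with $\sum\mathbb EX_j\succeq\mu I$, we have $\Pr(\lambda_{\min}(\sum X_j)\le\mu/2)\le be^{-\mu/(8L)}$.
- **(F5) Hypercontractivity** (O'Donnell, 2014). A multilinear quadratic $X$ in independent uniform signs and standard Gaussians satisfies $\|X\|_u\le(u-1)\|X\|_2$ for $u\ge2$.

Both bounds rest on the smoothness of the binomial kernel.

**Lemma 1 (The pause kernel is analytic).** *There are $\theta\in(0,1)$ and a function $B(g,y)$, holomorphic for $|\mathrm{Im}\,g|<\theta\,\mathrm{Re}\,g$ and $y\in\mathbb C$, such that*

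$$|B(g,y)|\le\exp\big(C(\mathrm{Im}\,y)^2/\mathrm{Re}\,g\big),$$

*and $\Pr(\mathrm{Bin}(g,p)=j)=B(g,j-pg)$ for all integers $g\ge1$ and $j$.*

*Proof.* For $|\omega|<\pi$, let $\psi(\omega)=\log(1-p+pe^{i\omega})-ip\omega$, with the principal logarithm. Since $|1-p+pe^{i\omega}|^2=1-2p(1-p)(1-\cos\omega)$, we have $\mathrm{Re}\,\psi\le-c_1\omega^2$. Since $\psi(0)=\psi'(0)=0$ and $\mathrm{Im}\,\psi$ is bounded, we have $|\mathrm{Im}\,\psi|\le c_2\omega^2$. Set $\theta=\min(\frac12,\frac{c_1}{2c_2})$ and

$$B(g,y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{g\psi(\omega)-i\omega y}\,d\omega .$$

Fourier inversion gives the binomial identity. The real part of the exponent is at most $-\frac{c_1}2\omega^2\,\mathrm{Re}\,g+|\omega||\mathrm{Im}\,y|$. Maximizing over $\omega$ gives the bound. The integrand is locally uniformly bounded, so $B$ is holomorphic. □

### B.2 LOW-ORDER MOMENTS FIT IN A SHORT SKETCH

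Assume $Q$ is large, so that $\sigma$ is also large. Set

$$q=\lfloor Q-2\log_2Q-C_1\rfloor,\quad\Lambda=\lceil\ln^2\sigma\rceil,\quad\Gamma=(d\Lambda)^{C_2q},\quad m=(8\Gamma)^{2^{q+1}},\quad H=\lfloor2m/p\rfloor .$$

The integer $C_2$ is fixed in Lemma 3. Since $d\Lambda\le D^4$, we have $\ln(Hd)=O(C_2q2^q\ln D)$. Also $q^22^q\le2^{Q-C_1}$. Taking $C_1$ large in terms of $C_2$ therefore gives

$$(Hd)^{q+3}\le\min(N,\sigma).\tag{2}$$

Since $q\le\log_2\ln\sigma$, any factor $\sigma^{O(q)}$ is $2^{o(\Lambda)}$.

We first study a chain with only $m$ subgoals. Let $P$ be the $m\times m$ matrix with $P(x,x)=1-p$, $P(x,x+1)=p$ and zeros elsewhere. Let $F_\nu$ be diagonal with entries $f_{x,\nu}$. For times $t_1\le\dots\le t_\ell\le T$ and coordinates $\nu_1,\dots,\nu_\ell$, with $f$ fixed,

$$\mathbb E\Big[\mathbf 1\{\text{length}=T\}\prod_{i}f_{\kappa_{t_i},\nu_i}\Big]=p\,\big(P^{g_0}F_{\nu_1}P^{g_1}\cdots F_{\nu_\ell}P^{g_\ell}\big)(1,m).\tag{3}$$

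Here the *gaps* $g_i$ are the successive differences of $1,t_1,\dots,t_\ell,T$. All factors have absolute row sums at most one.

**Lemma 2 (Few gaps and few positions suffice).** *The following approximations hold entrywise, with error at most $C\Lambda2^{-\Lambda}$.*

*(a) There is a set $\mathcal G\subseteq\{0,\dots,H\}$ containing $0$, with $\sum_{g\in\mathcal G}(g+1)^{-1/2}\le C\Lambda^2$. Each $P^g$ with $g\le H$ is approximated by a combination of at most $\Lambda$ matrices $P^{g'}$, $g'\in\mathcal G$, with coefficients in $[-1,1]$.*

*(b) For each power of four $R\le H$, there is a set $\mathcal X_R\subseteq\{1,\dots,m\}$ containing $1$ and $m$, with at most $C\Lambda$ points in any interval of length $\sqrt R$. There is also a matrix $E_R$ with entries in $[-1,1]$, whose columns outside $\mathcal X_R$ vanish, such that $E_RP^R$ and $P^RE_R^\top$ both approximate $P^R$.*

*Proof.* We have $P^g(x,y)=B(g,y-x-pg)$ for $g\ge1$.

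(a) Put all gaps below a large constant power of two in $\mathcal G$. Split each remaining dyadic range $[G,2G)\cap\{0,\dots,H\}$ into $O(\sqrt G)$ intervals of diameter at most $\sqrt G$. By Lemma 1, the function $g\mapsto B(g,y-x-pg)$ is holomorphic and bounded by a constant within distance $2\sqrt G$ of such an interval. Apply (F1) and (F2), and add the nodes to $\mathcal G$. Nodes and coefficients do not depend on $x$ or $y$. Each of the $O(\Lambda)$ dyadic ranges contributes $O(\Lambda)$ to the sum.

(b) Split $\{1,\dots,m\}$ into consecutive intervals of $\sqrt R$ integers, with the last possibly shorter. As a function of either $x$ or $y$, with the other real, $B(R,y-x-pR)$ is bounded by a constant within distance $2\sqrt R$ of the real line. Apply (F1) and (F2). Let $\mathcal X_R$ consist of the nodes together with $1$ and $m$, and let $E_R$ hold the interpolation coefficients. □

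**Lemma 3 (Sketch).** *There is a function $S(f)$ of at most $m/\Lambda$ bits with the following property. If $S(f)=S(f')$, then the values of Eq. 3 for $f$ and $f'$ differ by at most $2^{-\Lambda/2}$ whenever $\ell\le q$ and $T\le H$.*

*Proof. Construction.* For a power of four $R\le H$, an *$R$-word* is a product $A=P^{g_0}F_{\nu_1}\cdots F_{\nu_j}P^{g_j}$ with

$$j\le q,\qquad g_i\in\mathcal G,\qquad\prod_i(g_i+1)\le R/\Gamma .$$

Its four *paddings* are $A$, $P^RA$, $AP^R$ and $P^RAP^R$. In a padding $A'$, the exponents of $P$ sum to some $s\le3R$, and $|A'(x,y)|\le P^s(x,y)$. By Hoeffding's inequality, this entry is at most $2^{-\Lambda}$ unless

$$|y-x-ps|\le\sqrt{2R\Lambda}.\tag{4}$$

For every $R$ and every padded $R$-word, the sketch stores the entries with $x,y\in\mathcal X_R$ that satisfy Eq. 4, rounded to multiples of $2^{-\Lambda}$. Equal sketches therefore give agreement within $2^{1-\Lambda}$ on all of $\mathcal X_R\times\mathcal X_R$.

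*Size.* Every $R$-word satisfies $1\le\sqrt{R/\Gamma}\prod_i(g_i+1)^{-1/2}$. Summing this inequality and using Lemma 2(a), the number of $R$-words is at most

$$\sqrt{R/\Gamma}\,\sum_{j\le q}d^j(C\Lambda^2)^{j+1}.$$

For each padding there are $O(\Lambda m/\sqrt R)$ choices of $x$, and then $O(\Lambda^{3/2})$ choices of $y$. Each entry takes $O(\Lambda)$ bits, and there are $O(\Lambda)$ values of $R$. The factors $\sqrt R$ cancel, leaving at most $m\Gamma^{-1/2}(d\Lambda)^{Cq}$ bits, with $C$ independent of $C_2$. Choose $C_2$ to make this at most $m/\Lambda$.

*Finding a long gap.* Replace every gap in Eq. 3 using Lemma 2(a). Up to an error $\sigma^{O(1)}2^{-\Lambda}$, this gives a combination of at most $\Lambda^{q+1}$ products with gaps in $\mathcal G$. The coefficients lie in $[-1,1]$ and do not depend on $f$.

Fix one such product. If its gaps sum to less than $m-1$, its $(1,m)$ entry is zero for every $f$. Otherwise sort the gaps as $g_{(0)}\le\dots\le g_{(\ell)}$ and put $\Pi_i=\prod_{j<i}(g_{(j)}+1)$. We claim that

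$$g_{(i)}\ge8\Gamma\Pi_i\quad\text{for some }i.\tag{5}$$

If not, then $8\Gamma\Pi_{i+1}\le(8\Gamma\Pi_i)^2$ for every $i$, so $8\Gamma\Pi_{\ell+1}\le(8\Gamma)^{2^{\ell+1}}\le m$. This contradicts $\Pi_{\ell+1}\ge1+\sum_jg_{(j)}\ge m$.

*Cutting at long gaps.* Take $i$ as in Eq. 5 and a power of four $R\in[\Gamma\Pi_i,4\Gamma\Pi_i)$. Each gap $g=g_{(j)}$ with $j\ge i$ exceeds $2R$, so $R\le H$. Write $P^g=P^RP^{g-2R}P^R$ at each of these gaps. The product becomes

$$(A_1P^R)\,P^{u_1}\,(P^RA_2P^R)\,P^{u_2}\cdots P^{u_{v-1}}\,(P^RA_v),$$

where $2\le v\le q+2$, the exponents $u_j$ are nonnegative, and every $A_j$ is an $R$-word.

By Lemma 2(b), each middle bracket $A'$ is within $\sigma^{O(1)}2^{-\Lambda}$ of $E_RA'E_R^\top$, which uses only entries on $\mathcal X_R\times\mathcal X_R$. For the first bracket we need only row $1$, and we use $A'E_R^\top$. For the last we need only column $m$, and we use $E_RA'$. Equal sketches thus give agreement within $\sigma^{O(1)}2^{-\Lambda}$ on every needed entry. Multiplying the brackets and summing the products gives a total error of $\sigma^{O(q)}2^{-\Lambda}\le2^{-\Lambda/2}$. □

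### B.3 THE EPISODES REVEAL LITTLE BEYOND THE SKETCH

For densities $L$ and $L'$, write $\mathrm{Hel}^2=\int(\sqrt L-\sqrt{L'})^2$. Put $\varepsilon=Hd/\sigma^2$, which is at most $1/\sigma$ by Eq. 2.

**Lemma 4 (Equal sketches give close laws).** *If $S(f)=S(f')$, the laws of one episode of the $m$-subgoal chain satisfy $\mathrm{Hel}^2\le C\varepsilon^{q+1}$.*

*Proof.* The length has the same law under both references. Discard lengths above $H$ and lengths of probability below $2^{-\Lambda/4}$. Their total probability is at most $e^{-cm}+H2^{-\Lambda/4}\le2^{-c\Lambda}$.

Condition on a remaining length $T$. Let $v,v'\in\{\pm1\}^{Td}$ be the random noise-free episodes. By Lemma 3, their moments of order at most $q$ agree entrywise within $2^{-\Lambda/4}$. Let $L,L'$ be the densities of the noisy episodes relative to $\mathcal N(0,\sigma^2I)$, and let $\mathbb E_0$ denote expectation under that Gaussian. The relative densities for two fixed means $x,x'$ have inner product $e^{\langle x,x'\rangle/\sigma^2}$. Expanding the exponential gives

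$$\mathbb E_0(L-L')^2=\sum_{\ell\ge1}\frac{\|\mathbb Ev^{\otimes\ell}-\mathbb Ev'^{\otimes\ell}\|^2}{\sigma^{2\ell}\,\ell!}\le C2^{-\Lambda/2}+C\varepsilon^{q+1}.$$

Jensen's inequality gives $L'(z)\ge\exp(\langle z,\mathbb Ev'\rangle/\sigma^2-\varepsilon/2)$. Under either reference, $\langle z,\mathbb Ev'\rangle/\sigma^2$ is a term bounded by $\varepsilon$ plus a centered Gaussian of variance at most $\varepsilon$. Hence $L'<\frac12$ has probability at most $e^{-c\sigma}$ under both.

On that event, bound $(\sqrt L-\sqrt{L'})^2$ by $L+L'$. Elsewhere, bound it by $2(L-L')^2$. Averaging over $T$ gives $\mathrm{Hel}^2\le C\varepsilon^{q+1}+2^{-c\Lambda}$. The second term is at most $\sigma^{-2q-2}\le\varepsilon^{q+1}$. □

*Proof of Theorem 1.* For large $C$, the hypothesis gives $n\le\sigma^{2q}$. First consider the $m$-subgoal chain. Squared Hellinger distance is subadditive over independent episodes, and $\mathrm{Hel}$ bounds total variation. By Lemma 4 and Eq. 2, references with equal sketches give data whose laws are at total variation distance at most

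$$\delta=(Cn\varepsilon^{q+1})^{1/2}\le1/(md).$$

Let $\mathcal D$ be the data. Generate $\mathcal D'$ from a fresh uniform reference with sketch $S(f)$, so that $I(f;\mathcal D')\le m/\Lambda$. Given $f$, couple the two data sets so that $\chi=\mathbf 1\{\mathcal D\ne\mathcal D'\}$ has mean at most $\delta$. Then

$$I(f;\mathcal D)\le I(f;\mathcal D')+1+I(f;\mathcal D\mid\mathcal D',\chi)\le\frac m\Lambda+1+\delta md\le\frac{3m}\Lambda .$$

For the full chain, additionally reveal when each episode enters each block of $m$ subgoals. This can only increase the information. The blocks are then independent copies of the smaller problem, apart from a remainder that holds at most $md$ bits. Eq. 2 and $\Lambda\le m$ give $md\le N/\Lambda$. The total is at most $4N/\Lambda\le N/\ln\sigma$.

Finally, suppose an estimator has mean accuracy $\frac12+x$ on the $Nd$ independent signs. Fano's inequality and concavity of the binary entropy give $I\ge Ndx^2$. This proves the last claim. □

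### B.4 CONSTRUCTING CHECKPOINTS

Now assume $C_0\ln^2(N\sigma)\le d\le\sigma$ with $C_0$ large. Then $D=d$ is large and $d^Q\le\sigma$. Call a quantity *negligible* if it is at most $e^{-cd}$. Multiplying by $(N\sigma)^{O(1)}$ preserves this property.

Until the last step of Section B.5, assume that $\sigma$ and $\beta=1/p$ are integers. Continue each episode past its end with simulated noise, and set $f_j=0$ for $j>N$. Write $h_j$ and $x_t$ for the first coordinates of $f_j$ and $z_t$. Fix $k<N$. Every test below uses only the prefix $f_1,\dots,f_k$.

**Lemma 5 (Coarse location).** *There are an integer $0\le r_0\le\min(k-1,2\sigma^{40})$ and a stopping time $\tau$ with the following property. Outside a set of references of negligible probability, the event*

$$\tau<\infty,\qquad|\kappa_\tau-(k-r_0)|\le\sqrt{r_0}\tag{6}$$

*fails with negligible probability given $f$. If $r_0\le d^{12}$, then $\tau=1$ and $\kappa_\tau=k-r_0$.*

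*Proof.* If $k\le2\sigma^{40}$, take $\tau=1$ and $r_0=k-1$. Otherwise put $r_0=\sigma^{40}$, $W=\sigma^{20}$ and $k_0=k-r_0$. Define

$$U_t=\sum_{u=0}^{W-1}x_{t-u}\sum_{j\in J_u}h_j,\qquad J_u=\{j:|j-k_0+pu|\le\sigma^{11}\}\subset(k_0-W,k).$$

Let $\tau$ be the first $t\in[W,N\sigma]$ with $U_t\ge W/2$, or $\infty$ if there is none.

Except with negligible probability, the path has two properties. It spends at most $\sigma$ steps at each subgoal. It also satisfies $|\kappa_t-\kappa_{t-u}-pu|\le\sigma^{11}$ whenever $u<W$ and $u<t\le N\sigma$. Condition on such a path, leaving $f$ random. Let $t^\star\in[W,N\sigma]$ be its first visit to $k_0$. For $W\le t\le t^\star$,

$$U_t=\#\{u:\kappa_{t-u}\in J_u\}+X_t,$$

where $X_t$ is a centered multilinear quadratic in the signs and the noise.

There are at most $3\sigma^{31}$ pairs $(u,j)$, and each monomial $h_ih_j$ arises from at most $2\sigma$ of them. Hence $\mathbb EX_t^2\le(2\sigma+\sigma^2)\cdot3\sigma^{31}\le9\sigma^{33}$. Applying (F5) with moment $\sigma$ gives $\Pr(|X_t|\ge W/2)\le e^{-\sigma}$.

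The count is zero while $\kappa_t\le k_0-W$, and it equals $W$ at $t^\star$. A union bound therefore gives Eq. 6 with negligible failure probability, averaged over $f$. Markov's inequality gives the statement conditional on $f$. □

**Lemma 6 (Filter weights).** *Let $w\ge1$ be an integer and $r=wd^4$, with $2r<k$. Put $\rho=\theta r/8$ and $\mathcal I=[r-\rho,r+\rho]$. Except with negligible probability over $f$, there are weights $\gamma_s$, indexed by integers $s\in\mathcal I$, such that $\|\gamma\|_1\le Cd$ and*

$$\sum_s\gamma_s\,h_{k-s+y}\,\varphi(s)=\mathbf 1\{y=0\}\,\varphi(r)\tag{7}$$

*for every integer $|y|\le w$ and every polynomial $\varphi$ of degree less than $d$.*

*Proof.* All indices $k-s+y$ lie in the prefix. Put $b=2w+1$. Cut the integers of $\mathcal I$ into runs of length $b$, and let $\mathcal S$ be the union of every other complete run. Different retained runs involve disjoint sets of signs $h_j$.

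By (F3), $|\varphi|$ is at least half its maximum over $\mathcal I$ on a subinterval of length $\rho/(2d^2)$. This subinterval contains at least $cr/d^2$ points of $\mathcal S$. Thus $\max_{\mathcal I}\varphi^2\le(Cd^2/r)\sum_{\mathcal S}\varphi^2$. Let $u(s)\in\mathbb R^d$ list a basis of these polynomials that is orthonormal on $\mathcal S$. It follows that $\|u(s)\|^2\le Cd^2/r$ throughout $\mathcal I$. Define

$$v_s=u(s)\otimes(h_{k-s+y})_{|y|\le w},\qquad G=\sum_{s\in\mathcal S}v_sv_s^\top .$$

Then $\mathbb EG=I$.

For a retained run $J$, let $G_J$ be its part of the sum, and let $Z_J=(h_{k-s+y})_{s\in J,|y|\le w}$. Cauchy–Schwarz gives $\|G_J\|\le(Cd^2/r)\|Z_J\|^2$. Each sign occurs at most once in each row and column of $Z_J$. So (F4), with $v=b$, gives $\Pr(\|Z_J\|^2>bd)\le2be^{-d/2}$.

The matrices $X_J=G_J\mathbf 1\{\|Z_J\|^2\le bd\}$ are independent and have norm at most $Cd^3b/r\le C/d$. Since $\|Z_J\|\le b$ always, truncation changes the total mean negligibly, and $\sum_J\mathbb EX_J\succeq I/2$. By (F4), $G\succeq I/4$ except with negligible probability.

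Let $\delta_0$ be the unit vector at $y=0$. Set $\gamma_s=v_s^\top G^{-1}(u(r)\otimes\delta_0)$ on $\mathcal S$, and $\gamma_s=0$ elsewhere. Then $\sum_s\gamma_sv_s=u(r)\otimes\delta_0$, which is Eq. 7. Moreover $\|\gamma\|_2^2\le4\|u(r)\|^2\le Cd^2/r$, so $\|\gamma\|_1\le Cd$. □

We now count down toward subgoal $k$. For $s=r_0,\dots,0$, put

$$t(s)=\tau+\beta(r_0-s),\qquad Y_s=\kappa_{t(s)}-(k-s).$$

By the strong Markov property, $Y_s$ is a centered random walk as $s$ decreases. Over $u$ units it moves from $y$ to $y'$ with probability $B(\beta u,y'-y)$.

**Lemma 7 (A filter acts as an indicator).** *Let $d^{12}<r'\le r_0$, $w=\lceil\sqrt{r'}\rceil d$ and $r=wd^4$. Fix a reference for which Lemma 6 holds. Let $\Psi$ be a function of the path from time $t(\lfloor r/2\rfloor)$ onward, with $|\Psi|\le1$. For every $|y_0|\le\sqrt{r'}$, the absolute value of*

$$\mathbb E\Big[\Big(\sum_s\gamma_sh_{\kappa_{t(s)}}-\mathbf 1\{Y_r=0\}\Big)\Psi\ \Big|\ Y_{r'}=y_0\Big]$$

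*is negligible.*

*Proof.* Note that $r\le2r'/d\le r'/4$. Put $s_1=\lfloor r/2\rfloor$. By the Markov property, we may replace $\Psi$ by a function of $Y_{s_1}$. This variable takes $O(N)$ values, so it suffices to treat $\Psi=\mathbf 1\{Y_{s_1}=y_1\}$. Define

$$\varphi_y(s)=B\big(\beta(r'-s),\,y-y_0\big)\,B\big(\beta(s-s_1),\,y_1-y\big).$$

For integers $s\in\mathcal I$, this is the probability that $Y_s=y$ and $Y_{s_1}=y_1$. The expectation in question equals

$$\sum_y\sum_s\gamma_sh_{k-s+y}\,\varphi_y(s)-\varphi_0(r).$$

By Hoeffding's inequality, the terms with $|y|>w$ contribute at most $2\|\gamma\|_1e^{-cd^2}$. By Lemma 1, each $\varphi_y$ is holomorphic and bounded by one on $|s-r|<2\rho$. By (F1), it is within $2^{1-d}$ on $\mathcal I$ of a polynomial of degree less than $d$. Eq. 7 then shows that the terms with $|y|\le w$ sum to $\varphi_0(r)$, up to $((2w+1)\|\gamma\|_1+1)2^{1-d}$. □

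### B.5 READING THE NEXT SUBGOAL

*Proof of Theorem 2. Scales.* Starting from $r_0$, set $r_{i+1}=\lceil\sqrt{r_i}\rceil d^5$ while $r_i>d^{12}$. In this proof, $q$ denotes the first index with $r_q\le d^{12}$. Then $r_{i+1}\le r_i/4$, and induction gives $r_i\le4d^{10}r_0^{2^{-i}}$. Since $r_0\le\min(N,\sigma)^{41}$ and $d^Q\le\sigma$,

$$q\le Q+7,\qquad(Cd)^q\le\sigma^{O(1)},\qquad\prod_{i\le q}(r_i+1)\le\sigma^{O(1)}.\tag{8}$$

For $1\le i\le q$, let $L_i=\sum_s\gamma_sx_{t(s)}$ use the weights of Lemma 6 with $r=r_i$.

*Recognizing subgoal $k$.* Choose 28 disjoint sets of coordinates $K_1,\dots,K_{28}$, each of size $\lfloor d/28\rfloor$. Define the multilinear polynomial

$$\Phi_k(z)=\prod_{i=1}^{28}\frac1{|K_i|}\sum_{\nu\in K_i}f_{k,\nu}z_\nu .$$

Then $\Phi_k(f_k)=1$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-c\sqrt d}$, every factor of $\Phi_k(f_j)$ has absolute value at most $d^{-1/4}$ for all $j\ne k$. In that case $|\Phi_k(f_j)|\le d^{-7}$. Fix a reference with this property for which Lemmas 5 and 6 also hold at every $k$ and every scale used. This excludes probability at most $e^{-c\sqrt d}$.

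*The estimator.* From one episode, compute

$$V=L_1\cdots L_q\;\Phi_k(z_{t(0)})\;\frac{z_{t(0)+1}-(1-p)f_k}{p}\in\mathbb R^d,$$

with $V=0$ if $\tau=\infty$. The factors use disjoint sets of times, and $\tau$ does not depend on the noise at those times. Averaging over this noise therefore replaces each $z_t$ by $f_{\kappa_t}$. By Eq. 8, any product of these noise-free factors is bounded by $\sigma^{O(1)}$.

Given $\tau$ and the path, each $L_i$ has second moment at most $Cd^2\sigma^2$. The remaining factors contribute $\sigma^{O(1)}$. Hence

$$\mathbb EV_\nu^2\le\sigma^{2q+O(1)}\quad\text{for every coordinate }\nu.\tag{9}$$

*Its mean.* Failure of Eq. 6 contributes negligibly, so condition on a history up to $\tau$ that satisfies it. Apply Lemma 7 to replace the noise-free $L_1$ by $\mathbf 1\{Y_{r_1}=0\}$, with $\Psi$ the rescaled product of the later factors. On that event the lemma applies to $L_2$, and we continue through $L_q$. Up to negligible error, the mean of $V$ is

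$$\Pr(Y_{r_1}=\dots=Y_{r_q}=0)\ \mathbb E\Big[\Phi_k(f_{\kappa_{t(0)}})\,\frac{f_{\kappa_{t(0)+1}}-(1-p)f_k}p\ \Big|\ Y_{r_q}=0\Big].$$

For $q=0$, the first factor is one and $Y_{r_0}=0$ by Lemma 5.

By the local limit theorem and Eq. 8, the first factor is at least $\prod_{i<q}(c/\sqrt{r_i})\ge\sigma^{-O(1)}$. In the second factor, the event $Y_0=0$ has probability at least $cd^{-6}$. It means that $\kappa_{t(0)}=k$, and the conditional mean on it is exactly $f_{k+1}$. Its complement contributes at most $2\beta d^{-7}$ to each coordinate. Since $d$ is large,

$$f_{k+1,\nu}\;\mathbb EV_\nu\ge\sigma^{-O(1)}\quad\text{for every }\nu.\tag{10}$$

*Recovery.* Split the episodes into $d$ groups of size $\sigma^{2Q+C}$. By Eqs. 8–10 and Chebyshev's inequality, each group average of $V_\nu$ has sign $f_{k+1,\nu}$ with probability at least $3/4$. A majority vote then fails with negligible probability. The same vote applied to $z_1$ recovers $f_1$.

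Define all these votes using the true prefixes, and take a union bound over $k$ and $\nu$. When every vote is correct, the algorithm that uses its own estimated prefixes returns $f$, by induction on $k$. The same episodes can therefore serve every $k$. The computation consists of sums, products and linear systems of polynomial size.

*General $p$ and $\sigma$.* Fix an integer $\beta>1/p$ and put $\sigma'=\lceil\sigma\sqrt d\rceil$. Replace each observation by an independent geometric number $K\ge1$ of copies, with mean $\beta p$. The new level process advances with probability $1/\beta$.

If $K\le d$, add to each coordinate of the copies a centered Gaussian vector with covariance $\sigma'^2I_K-\sigma^2\mathbf 1\mathbf 1^\top\succeq0$. The copies then have independent noise of standard deviation $\sigma'$. The probability that some $K$ exceeds $d$ is at most $(nN/p)e^{-cd}$. This is negligible for large $C_0$, because $\ln(nN)=O(d/C_0)$.

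Since $\sigma'\le\sigma^2$, the depth grows by at most one, and the condition on $d$ changes by a constant factor. Finally, $d^Q\le\sigma$ gives $(\sigma')^{2Q+O(1)}=\sigma^{2Q+O(1)}$. □

### B.6 REWARDS AND STAGE LABELS

*Proof of Corollary 1.* Append $a_k^\star$ to $f_k$ as an extra coordinate, which changes the depth by at most one. Let $\zeta_t$ be the noisy observation of this coordinate. The action $a_t$ is chosen before $\zeta_t$ is revealed, and Gaussian noise is symmetric. Returning $a_t\zeta_t$ as the reward therefore simulates any adaptive agent from passive episodes $\mathcal D$. The chain rule and Theorem 1 give

$$I(a^\star;\mathcal D\mid f)\le I\big((f,a^\star);\mathcal D\big)\le N/\ln\sigma .$$

Given $f$, the best actions are $N$ independent uniform signs, so Fano's inequality gives the accuracy bound. For the upper bound, always play $a_t=1$ and apply Theorem 2 in dimension $d+1$. □

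*Proof of Corollary 2.* The labels split the data into $N/M$ independent instances with $M$ subgoals each. Sum the information bound of Theorem 1 over the instances. For recovery, apply Theorem 2 to each instance. The union bound costs a factor of at most $N$, which $d\ge C\ln^2(N\sigma)$ absorbs. □
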